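\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\St}{St(n,p)}
\newcommand{\Gr}{Gr(n,p)}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Image}{Im}

\title{\textbf{The Landscape of Variable Projection from a Single Inequality}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variable projection (VarPro) reduces the least-squares training of a neural network to minimizing the distance from a target vector to a subspace of features. According to the landscape theorem of Dus, a critical subspace either contains the target or is orthogonal to it, and all local minima are global. The theorem is stated first on the Grassmannian and then for overparametrized feature maps. We prove the Grassmannian statement in full, negative curvature included, by applying the Cauchy--Schwarz inequality to one moving unit vector. No formula for the gradient or the Hessian is needed. The statement for feature maps cannot be proved as printed: we give counterexamples for $p$ features and $n$ samples whenever $2\le p<n$. The same short argument proves its whole conclusion under a corrected hypothesis, which is necessary and sufficient for that conclusion to hold for all targets.
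\end{abstract}

\section{Introduction}

\subsection{Literature review}

Many neural networks used for regression or for solving linear PDEs end with a linear layer. Fitting such a network to a target $y\in\R^n$ is a separable least-squares problem,
\[
\min_{\alpha,\theta}\ \tfrac12\|y-\Phi(\theta)\alpha\|^2,\qquad \Phi(\theta)\in\R^{n\times p}.
\]
The VarPro method of Golub and Pereyra \cite{GP}, applied to networks in \cite{PSW,NRHW}, minimizes exactly over $\alpha$. What remains depends only on the column space $\U$ of $\Phi(\theta)$:
\begin{equation}\label{eq:f}
f(\U)=\tfrac12\|y-P_\U y\|^2=\tfrac12\bigl(\|y\|^2-\|P_\U y\|^2\bigr),
\end{equation}
where $P_\U$ denotes orthogonal projection onto $\U$.

Dus \cite{Dus} describes the landscape of this cost in two steps. Theorem~3.4 of that paper treats $f$ on the Grassmannian: critical points are global minima or global maxima, and the maxima have negative curvature. Its proof uses horizontal lifts to the Stiefel manifold and formulas for the Riemannian gradient and Hessian. Theorem~4.1, the main result for networks, asserts that the classification and the absence of spurious local minima carry over to $\theta\mapsto f(\U(\theta))$ under an overparametrization assumption.

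Shorter routes to parts of this picture are known. Up to constants, $f$ is the generalized Rayleigh quotient of $yy^\top$, whose critical points are the projectors commuting with $yy^\top$; see \cite{HHT}. Balzano, Nowak and Recht \cite{BNR} observed that the gradient of $f$ has rank one, and that the associated geodesic rotates a single vector towards the residual. For networks, a critical point at which the Jacobian of the output is surjective has zero loss; see \cite{SLLDS}. These arguments begin by differentiating the cost, and a separate step is then needed at the maxima. Finally, Levin, Kileel and Boumal \cite{LKB} characterize the parametrizations that preserve critical points for every cost. Between manifolds these are the submersions, which is more than the cost \eqref{eq:f} requires.

The present proof replaces these computations by the inequality
\[
\|P_\U y\|\ge|\langle y,u\rangle|\qquad\text{for every unit vector } u\in\U .
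\]
Applied along one curve, it yields the classification, the negative curvature and the absence of spurious minima together, with or without a parametrization. Perturbing a single basis vector is an old idea, found in \cite{BH}, and the rotation we use on the Grassmannian appears in \cite{BNR} and \cite[Section~5]{Dus}. The simplification is that the inequality lets us ignore how the rest of the subspace moves, so the projector is never differentiated.

We recover \cite[Theorem~3.4]{Dus} at full strength. In contrast, \cite[Theorem~4.1]{Dus} is false as printed, except when $p=1$ or $p=n$. We prove it in those two cases, and for general $p$ we prove its conclusion under the weakest possible hypothesis on the feature map.

Section~\ref{sec:geom} fixes the notation, and Section~\ref{sec:varpro} contains the key lemma and the Grassmannian theorem. Section~\ref{sec:nn} proves the theorem for feature maps, shows why its hypothesis had to change, and recovers the claim on local minima for shallow networks under the original hypothesis.

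\section{The Stiefel and Grassmann manifolds}\label{sec:geom}

Let $1\le p\le n$. We use only the following textbook facts \cite{AMS}.

The Stiefel manifold $\St$ consists of the matrices $X\in\R^{n\times p}$ with $X^\top X=I_p$. Its tangent vectors at $X$ are the matrices $Z$ with $X^\top Z+Z^\top X=0$. The Grassmannian $\Gr$ is the manifold of $p$-dimensional subspaces of $\R^n$. If $R_t$ is a smooth curve of orthogonal matrices, then $R_t\,\U$ is a smooth curve in $\Gr$.

On a Riemannian manifold, a function $F$ has a critical point at $x$ if $(F\circ c)'(0)=0$ for every smooth curve with $c(0)=x$. At such a point, if $F$ is $C^2$, the quadratic form of its Hessian takes the value $(F\circ c)''(0)$ on $\dot c(0)$, whatever the metric.

\section{The Variable Projection Cost}\label{sec:varpro}

\subsection{Problem Formulation}

We assume $y\neq0$ throughout, as does the proof in \cite{Dus}; otherwise $f$ vanishes identically. By \eqref{eq:f}, $0\le f(\U)\le\frac12\|y\|^2$. The lower bound is attained exactly when $y\in\U$, and the upper bound exactly when $y\perp\U$.

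Given $\U\in\Gr$, we decompose the target as
\begin{equation}\label{eq:dec}
y=au+r,\qquad a\ge0,\quad u\in\U,\quad\|u\|=1,\quad r\perp\U.
\end{equation}
Thus $a=\|P_\U y\|$ and $r$ is the residual. When $a=0$, any unit vector of $\U$ may serve as $u$.

\subsection{Descent Along One Vector}

The cost decreases as soon as $u$ moves towards $r$, regardless of the other directions of the subspace.

\begin{lemma}[One-Vector Descent]\label{lem:key}
For $t$ near $0$, let $\U_t\in\Gr$ and let $u_t\in\U_t$ be a unit vector, with $\U_0=\U$ and $u_0=u$ as in \eqref{eq:dec}. Suppose that $u_t$ is differentiable at $0$ and that $b:=\langle r,\dot u_0\rangle>0$. Then $g(t):=f(\U_t)$ has the following properties.
\begin{enumerate}
\item[(i)] $g(t)<g(0)$ for all small $t>0$.
\item[(ii)] If $g'(0)=0$, then $y\perp\U$.
\item[(iii)] If $g'(0)=0$ and $g$ is $C^2$, then $g''(0)\le-b^2$.
\end{enumerate}
\end{lemma}

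\begin{proof}
Since $\|u_t\|=1$, we have $\dot u_0\perp u$, and so $\langle y,u_t\rangle=a+bt+o(t)$. By Cauchy--Schwarz, $\|P_{\U_t}y\|\ge|\langle P_{\U_t}y,u_t\rangle|=|\langle y,u_t\rangle|$. Hence
\begin{equation}\label{eq:key}
2\bigl(g(0)-g(t)\bigr)=\|P_{\U_t}y\|^2-a^2\ \ge\ \bigl(a+bt+o(t)\bigr)^2-a^2 .
\end{equation}
The right side is positive for small $t>0$, which is (i). If $g'(0)=0$, dividing \eqref{eq:key} by $t$ and letting $t\downarrow0$ gives $0\ge2ab$. So $a=0$, which is (ii). Dividing instead by $t^2$ then gives (iii).
\end{proof}

\subsection{Global Landscape Analysis}

\begin{theorem}[Landscape on the Grassmannian; {\cite[Theorem~3.4]{Dus}}]\label{th:gr}
A critical point $\U$ of $f:\Gr\to\R$ is of exactly one of two kinds:
\begin{enumerate}
\item a global minimum, with $y\in\U$ and $f(\U)=0$;
\item a global maximum, with $y\perp\U$ and $f(\U)=\frac12\|y\|^2$.
\end{enumerate}
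All local minima of $f$ are global. If $p<n$, the Hessian has a negative direction at each global maximum.
\end{theorem}

\begin{proof}
Let $\U\in\Gr$. If $r=0$, then $y\in\U$ and $\U$ is a global minimum. Otherwise, let $R_t$ rotate $u$ towards $r$ by the angle $t$, fixing $\{u,r\}^\perp$. Lemma~\ref{lem:key} applies to $\U_t=R_t\,\U$ and $u_t=R_tu$, with $b=\|r\|$. It shows that $\U$ is not a local minimum, and that if $\U$ is critical, then $y\perp\U$ and the Hessian has a negative direction.

The two kinds are exclusive because $y\ne0$. If $p<n$, some subspace misses $y$, so every global maximum is a critical point with $r\neq0$.
\end{proof}

\section{VarPro with a parametrized feature map}\label{sec:nn}

Let $\Theta$ be a smooth manifold of parameters. We take it without boundary; if it has one, the results concern its interior points. Compactness is assumed in \cite{Dus}, but our proofs do not need it.

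\subsection{When the feature map has full rank}

Following \cite{Dus}, we orthonormalize the features and work with a $C^1$ map $X:\Theta\to\St$. Let $\U(\theta)=\Span X(\theta)$ be its column space, and set
\[
G(\theta)=f(\U(\theta))=\tfrac12\bigl\|(I_n-X(\theta)X(\theta)^\top)y\bigr\|^2 .
\]

\subsubsection{The overparametrized regime}

The hypothesis of \cite{Dus} is that $\U(\theta)^\perp$ lies in the union of the column spaces of the matrices $dX(\theta)[h]$. With its quantifiers written out, it reads as follows.

\begin{assumption}[Overparametrization in \cite{Dus}]\label{as:old}
For every $\theta$ and every $w\in\U(\theta)^\perp$, there are \emph{some} $z\in\R^p$ and some $h\in T_\theta\Theta$ with $dX(\theta)[h]z=w$.
\end{assumption}

The theorem needs every $z$ instead, although it only needs motion with a component along $w$.

\begin{assumption}[Corrected overparametrization]\label{as:new}
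For every $\theta$, every nonzero $w\in\U(\theta)^\perp$ and \emph{every} nonzero $z\in\R^p$, there is $h\in T_\theta\Theta$ with $\langle w,dX(\theta)[h]z\rangle\ne0$.
\end{assumption}

Equivalently, $\U(\theta)+\{dX(\theta)[h]z:h\in T_\theta\Theta\}=\R^n$ for all $z\ne0$. In the language of operator theory, the maps $\R^p\to\R^n/\U(\theta)$ induced by $dX(\theta)$ form a transitive space \cite{DMR}.

\begin{theorem}[Landscape in Parameter Space]\label{th:main}
Under Assumption~\ref{as:new}, a critical point $\theta$ of $G$ is of exactly one of two kinds:
\begin{enumerate}
\item a global minimum, with $y\in\U(\theta)$ and $G(\theta)=0$;
\item a global maximum, with $y\perp\U(\theta)$ and $G(\theta)=\frac12\|y\|^2$.
\end{enumerate}
All local minima of $G$ are global. If $X$ is $C^2$, the Hessian has a negative direction at each critical point of the second kind.
\end{theorem}

\begin{proof}
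Let $\theta\in\Theta$, decompose $y$ along $\U(\theta)$ as in \eqref{eq:dec}, and write $u=X(\theta)z$ with $\|z\|=1$. If $r=0$, then $y\in\U(\theta)$ and $\theta$ is a global minimum. Otherwise, Assumption~\ref{as:new} provides $h$ with $b=\langle r,dX(\theta)[h]z\rangle>0$, after replacing $h$ by $-h$ if necessary. Take a smooth curve $\theta_t$ through $\theta$ with velocity $h$, and apply Lemma~\ref{lem:key} to $\U_t=\U(\theta_t)$ and $u_t=X(\theta_t)z$. It shows that $\theta$ is not a local minimum, and that if $\theta$ is critical, then $y\perp\U(\theta)$ and, for $X$ of class $C^2$, the Hessian is negative on $h$. The two kinds are exclusive because $y\neq0$.
\end{proof}

\begin{remark}
The negative curvature is an addition to \cite[Theorem~4.1]{Dus}, where Remark~4.1 asks for a submersion in order to obtain it. Assumption~\ref{as:new} is strictly weaker than being a submersion to $\Gr$. For example, let $\Theta$ be the unit sphere of $\mathbb C^m=\R^n$, with $n=2m\ge4$, and let $X(\theta)=[\theta,\ i\theta]$. For $w\in\U(\theta)^\perp$ and $z\ne0$, the tangent vector $h=w/(z_1+iz_2)$ satisfies $dX(\theta)[h]z=w$. Yet $\dim\Theta=n-1<2(n-2)=\dim Gr(n,2)$.
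\end{remark}

The proofs of the two landscape theorems are now complete. The rest of the paper concerns the hypothesis.

\subsubsection{Comment on Assumptions \ref{as:old} and \ref{as:new}}

We first show that no weaker condition on the feature map can replace Assumption~\ref{as:new}.

\begin{proposition}[Necessity]\label{prop:nec}
The classification of critical points in Theorem~\ref{th:main} holds for every $y\ne0$ if and only if Assumption~\ref{as:new} holds.
\end{proposition}

\begin{proof}
Sufficiency is Theorem~\ref{th:main}. Suppose that the assumption fails for a triple $(\theta,w,z)$, and take $y=X(\theta)z+w$. This vector is neither in $\U(\theta)$ nor orthogonal to it, and $X(\theta)^\top y=z$. From $G=\frac12(\|y\|^2-\|X^\top y\|^2)$ we get
\[
dG(\theta)[h]=-\langle X(\theta)z,dX(\theta)[h]z\rangle-\langle w,dX(\theta)[h]z\rangle .
\]
The first term vanishes because $\|Xz\|$ is constant, and the second by the choice of the triple. So $\theta$ is critical.
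\end{proof}

For $p=1$ the vector $z$ is a scalar, and Assumption~\ref{as:old} implies Assumption~\ref{as:new}. For $p=n$, Assumption~\ref{as:new} is vacuous. In these two cases Theorem~\ref{th:main} contains \cite[Theorem~4.1]{Dus} as printed.

The printed statement fails already for $n=3$ and $p=2$. Take $\Theta=\R/2\pi\mathbb Z$ and
\[
X(\theta)=[\,e_1,\ \cos\theta\,e_2+\sin\theta\,e_3\,],\qquad y=e_1+e_3 .
\]
The derivative of the second column spans $\U(\theta)^\perp$, so Assumption~\ref{as:old} holds. The cost $G(\theta)=\frac12\cos^2\theta$ is critical at $0$, but $y$ is neither in $\U(0)=\Span\{e_1,e_2\}$ nor orthogonal to it. The example locates the gap in the proof of \cite[Theorem~4.1]{Dus}: criticality makes $r$ orthogonal to $dX(\theta)[h]z$ for the single vector $z=X(\theta)^\top y$, not to every column of $dX(\theta)[h]$.

The assertion on local minima fails as well, in all the remaining dimensions.

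\begin{proposition}[Spurious Minima under Assumption~\ref{as:old}]\label{prop:cex}
Let $2\le p<n$ and $\|y\|=1$. There are a compact manifold $\Theta$ without boundary and a smooth map $X:\Theta\to\St$ satisfying Assumption~\ref{as:old} for which $G$ has a local minimum that is not global. At that point $y$ is neither in $\U(\theta)$ nor orthogonal to it.
\end{proposition}

\begin{proof}
Define $v:\St\to\R^p$ by $v(Q)=Q^\top y$. We will constrain $v$ to lie on an off-center ellipse.

\paragraph{1. The map $v$.}
Every $v_0$ in the open unit ball of $\R^p$ is a value of $v$. Indeed, as $p<n$, we can extend $v_0$ to a unit vector of $\R^n$, map that vector to $y$ by an orthogonal matrix, and take for $Q$ the first $p$ columns of this matrix.

If $w\perp\Span Q$ and $c\in\R^p$, then $wc^\top$ is tangent to $\St$ at $Q$, and
\begin{equation}\label{eq:dv}
dv(Q)[wc^\top]=\langle w,y\rangle\,c .
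\end{equation}
For $w=y-QQ^\top y$ we have $\langle w,y\rangle=1-\|v(Q)\|^2$. So $v$ is a submersion over the open unit ball.

\paragraph{2. The parameter space.}
Let $\Gamma\subset\R^p$ be the ellipse traced by $\gamma(s)=\frac15(1+3\cos s,\ \sin s,\ 0,\dots,0)$. It lies in the open unit ball, since
\begin{equation}\label{eq:ellipse}
25\,\|\gamma(s)\|^2=4+2(1+\cos s)(4\cos s-1)\le16 .
\end{equation}
Therefore $\Theta:=v^{-1}(\Gamma)$ is a compact submanifold of $\St$ without boundary, whose tangent vectors are those that $dv$ maps to tangent vectors of $\Gamma$. Let $X$ be the inclusion.

Given $\theta\in\Theta$ and $w\in\U(\theta)^\perp$, let $c$ be a unit tangent vector of $\Gamma$ at $v(\theta)$. By \eqref{eq:dv}, $h=wc^\top$ lies in $T_\theta\Theta$, and $dX(\theta)[h]c=w$. Thus Assumption~\ref{as:old} holds.

\paragraph{3. The landscape.}
We have $G=\frac12(1-\|v\|^2)$ and $v(\Theta)=\Gamma$. By \eqref{eq:ellipse}, $\|\gamma(s)\|^2$ has a local maximum $4/25$ at $s=\pi$ and equals $16/25$ at $s=0$. Every point of $v^{-1}(\gamma(\pi))$ is therefore a local minimum of $G$ with value $21/50$, while $G$ also takes the value $9/50$. The last assertion follows from $0<21/50<1/2$.
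\end{proof}

\begin{remark}
One can take $\Theta$ connected: the image under $v$ of any component is open and closed in $\Gamma$, hence equal to $\Gamma$. Also, replacing the union of column spaces in Assumption~\ref{as:old} by their linear span only weakens the assumption, so both counterexamples apply to that reading too.
\end{remark}

\subsection{When each feature has its own parameters}

Suppose now that $\Theta=\Theta_1\times\dots\times\Theta_p$ and that the features, before orthonormalization, are
\[
Y(\theta)=[\phi_1(\theta_1),\dots,\phi_p(\theta_p)],
\]
with $\phi_j:\Theta_j\to\R^n$ of class $C^1$. Shallow networks with a $C^1$ activation have this form. Put $\U(\theta)=\Span Y(\theta)$ and $G(\theta)=f(\U(\theta))$, with $f$ given by \eqref{eq:f} whatever the rank of $Y(\theta)$.

Where $Y$ has full rank, Gram--Schmidt gives $X=YT$ with $T$ invertible and $C^1$, so that
\begin{equation}\label{eq:mod}
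dX(\theta)[h]z\equiv dY(\theta)[h]\,T(\theta)z\pmod{\U(\theta)} .
\end{equation}
Taking $z=T(\theta)^{-1}e_j$ shows that Assumption~\ref{as:new} fails as soon as some $\dim\Theta_j<n-p$. By Proposition~\ref{prop:nec}, the classification of critical points is then false for some target. On the other hand, \eqref{eq:mod} shows that Assumption~\ref{as:old} implies
\begin{equation}\label{eq:sum}
\U(\theta)+\sum_{j=1}^p\Image d\phi_j(\theta_j)=\R^n ,
\end{equation}
and this is enough to recover the assertion of \cite{Dus} on local minima. The proof moves a neuron whose output weight vanishes, an idea developed in general form by Kawaguchi, Huang and Kaelbling \cite[Theorem~2]{KHK}.

\begin{proposition}[Local Minima of Shallow Networks]
If \eqref{eq:sum} holds at a local minimum $\theta$ of $G$, then $G(\theta)=0$. No condition on the rank of $Y(\theta)$ is required.
\end{proposition}

\begin{proof}
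Write $y=Y(\theta)\alpha+r$ with $r\perp\U(\theta)$, and suppose $r\ne0$. By \eqref{eq:sum}, $b=\langle r,d\phi_j(\theta_j)[h]\rangle\ne0$ for some $j$ and $h$. Let $\theta(t)$ be a curve through $\theta$ that moves only $\theta_j$, with velocity $h$. The $j$th feature changes by $\delta_t=O(t)$, with $\langle r,\delta_t\rangle=bt+o(t)$.

If $\alpha_j\neq0$, then
\[
2G(\theta(t))\le\|r-\alpha_j\delta_t\|^2=\|r\|^2-2\alpha_jbt+o(t),
\]
which is less than $\|r\|^2=2G(\theta)$ for small $t$ of the appropriate sign.

If $\alpha_j=0$, then $Y(\theta)\alpha$ remains in $\U(\theta(t))$. For small $t\neq0$ it is not the point of that subspace nearest to $y$, since $r$ is not orthogonal to $\phi_j(\theta_j)+\delta_t$. Again $2G(\theta(t))<\|r\|^2$. Both cases contradict local minimality.
\end{proof}

\section{Conclusion and Perspectives}

The landscape theorem for VarPro follows from inequality \eqref{eq:key}: the cost decreases whenever the direction of the fitted vector can be tilted towards the residual. On the Grassmannian a rotation always does this. For a parametrized family, the ability to do it for every target is Assumption~\ref{as:new}, and it is equivalent to the classification of critical points.

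The absence of spurious local minima is a weaker property. It follows from the original assumption of \cite{Dus} for shallow networks, but not for general feature maps. We do not know which deep architectures, whose features share parameters, retain this implication.

\end{document}
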